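# Stochastic Steiner Forest with Non-Uniform Inflation: Guarantees Independent of the Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-stage stochastic Steiner tree and Steiner forest in which each edge has a Monday cost and a Tuesday cost, both known in advance. If all edges inflate by the same factor, constant-factor approximations are known. For arbitrary inflation factors, Gupta, Hajiaghayi and Kumar (APPROX 2007) gave an algorithm for Steiner tree whose ratio is poly-logarithmic in the number of nodes and in the largest inflation factor $\lambda$. We ask whether the size of the network has to appear in such a bound.

It does not. Let $\kappa\le\lambda$ be the ratio between the largest and the smallest inflation factor. We give an $O((\log\kappa/\log\log\kappa)^2)$-approximation, even for Steiner forest, for any number of nodes, terminals and scenarios. To our knowledge, the best previous bound in terms of $\kappa$ alone was the trivial $O(\kappa)$.

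The algorithm is a black-box reduction to uniform inflation, so it also applies to robust objectives. Its main tool is a spanner theorem: in any finite metric, making edges of total length $\varepsilon\cdot\mathrm{MST}$ free to traverse allows a spanner of weight $O(\mathrm{MST})$ and stretch $O(\log(2/\varepsilon))$.

## 1 Introduction

The subject of this paper is the following planning problem. *We know a connected undirected graph $G=(V,E)$ on $n$ nodes, positive edge costs $c_M$ and $c_T$, and a distribution $\pi$ over sets of node pairs. On Monday we buy edges $F$ at prices $c_M$. On Tuesday a set $D$ is drawn from $\pi$, and we buy further edges at prices $c_T$ until every pair of $D$ is connected.* Write $\mathsf{aug}_c(F,D)$ for the least $c$-cost of a set $A$ such that $F\cup A$ connects every pair of $D$. We want to minimize

$$c_M(F)+\mathbf E_{D\leftarrow\pi}[\,\mathsf{aug}_{c_T}(F,D)\,]. \tag{1.1}$$

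This is *stochastic Steiner forest*. In *stochastic Steiner tree*, each $D$ consists of all pairs within one set of nodes. Only the choice of $F$ is at issue, since Tuesday's problem has a 2-approximation [1].

Define the *inflation factor* of an edge, the largest inflation factor, and the *spread* by

$$\sigma_e=\max\{1,c_T(e)/c_M(e)\},\qquad \lambda=\max_e\sigma_e,\qquad \kappa=\lambda/\min_e\sigma_e .$$

The uniform case $c_T=\sigma c_M$ has constant-factor approximations [13, 15, 16]. For non-uniform inflation, Gupta, Hajiaghayi and Kumar [12] gave an $O(\log^2(\min(N,\lambda))\log^4n\log\log n)$-approximation for stochastic Steiner tree with $N$ scenarios. They asked for a ratio that depends on $n$ only.

We ask the opposite question: *is there a good ratio that depends only on the inflation factors?* Treating the instance as uniform gives $O(\kappa)$. Thus non-uniformity is harmless when $\kappa$ is a small constant, however large the network. The question is how quickly the difficulty grows with $\kappa$, and we show that the growth is at most poly-logarithmic. Logarithms are to base 2, and

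$$L(x)=\frac{\log(x+16)}{\log\log(x+16)}.$$

**Theorem 1 (Main Theorem).** *Two-stage stochastic Steiner forest, with Tuesday's costs the same in every scenario, has an $O(L(\kappa)^2)$-approximation algorithm in each of the following settings.*

*(a) If the scenarios are listed explicitly, the algorithm runs in polynomial time. If there are $N$ equally likely scenarios, the ratio is $O(L(\min(\kappa,N))^2)$.*

*(b) If $\pi$ is a sampling black box, the running time is polynomial in the input size and $\lambda$, and the guarantee holds with constant probability.*

*(c) For Steiner tree in the black-box model, $O(\lambda)$ samples suffice, and the guarantee holds in expectation.*

Since $\kappa\le\lambda$, this removes the whole factor $\log^4n\log\log n$ from the bound of [12] in terms of $\lambda$. It also covers Steiner forest, which was left open there.

The proof uses very little about the expectation in (1.1). A *risk measure* is a monotone, subadditive and positively homogeneous functional $\mathcal R$ on non-negative functions of $D$, with $\mathcal R[1]=1$. Examples are an expectation, a maximum over a family of scenarios, and a maximum of expectations. We may use any of these in place of $\mathbf E$.

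**Theorem 2 (Reduction to Uniform Inflation).** *Fix a graph and a risk measure, and suppose that instances with uniform inflation can be approximated within a factor $\alpha$. Then instances of spread $\kappa$ can be approximated within $O(\alpha L(\kappa)^2)$, using $O(L(\kappa))$ calls to the uniform algorithm and deterministic polynomial time. On planar graphs, $O(\log 2\kappa)$ calls give the ratio $O(\alpha\log2\kappa)$.*

For example, the so-called $k$-robust Steiner tree and forest problems have constant-factor approximations under uniform inflation [14]. They therefore have $O(L(\kappa)^2)$-approximations under non-uniform inflation.

We also obtain a bound for the Group-Cost-Distance problem, which [12] introduced as its main intermediate problem. Its definition is recalled in Section 5.

**Theorem 3.** *Group-Cost-Distance with $N$ groups has a polynomial-time $O(L(N)^2)$-approximation, whatever the sizes of the groups and of the graph.*

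A known hardness result [2] shows that some power of $\log\kappa$ is needed in Theorem 1; see Section 5. We do not determine the best exponent.

**Our Techniques.** We solve one uniform instance for each of $O(L(\kappa))$ geometrically spaced inflation factors. Each instance is a relaxation of the true one. The first has the true Tuesday prices, and the last has the true Monday prices. A telescoping sum then reduces our task to paying for the differences between consecutive solutions.

A light spanner would pay for these differences, but its stretch depends on $n$. To avoid this we use a simple fact: buying a path outright costs at most $\kappa$ times its Monday price in any of the relaxations. We can therefore afford to make a $1/\kappa$ fraction of the spanner free to traverse.

**Definition 4 (Backbone Spanner).** *Let $(X,d)$ be a finite metric whose minimum spanning tree has length $\mathrm{MST}$. An $(a,\varepsilon,\beta)$-backbone spanner consists of two sets $H,B$ of pairs of points with the following properties. First, $d(H)\le a\cdot\mathrm{MST}$ and $d(B)\le\varepsilon\cdot\mathrm{MST}$. Second, any $u,v\in X$ are joined by a walk in $H\cup B$ whose edges outside $B$ have total length at most $\beta\, d(u,v)$.*

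We construct backbone spanners whose three parameters are independent of $|X|$.

### 1.1 Related Work

**Stochastic and Robust Problems.** Under uniform inflation $\sigma$, boosted sampling gives a constant factor for rooted [16] and unrooted [15] Steiner tree from $O(\sigma)$ samples. Gupta and Kumar [13] gave a constant factor for Steiner forest with explicit scenarios. We use these algorithms as subroutines. The sample average method of Charikar, Chekuri and Pál [5] passes from explicit scenarios to black boxes. For $k$-robust Steiner forest, Khandekar et al. [18] proved $\Omega(\log^{1/2-\varepsilon}n)$ hardness with just two distinct inflation factors. So it would not suffice to bound the number of distinct factors in place of their spread.

**Buy-at-Bulk and Cost-Distance Problems.** With one pair per scenario, our problem is a form of non-uniform multicommodity buy-at-bulk. After work of Charikar and Karagiozova [6] and Chekuri et al. [8], Gholami and Hajiaghayi [10] recently obtained an $O(\log h)$-approximation for $h$ pairs. In that special case the two results are incomparable. Theirs is better for large $\kappa$, while ours is $o(\log h)$ whenever $\log\kappa=O(\sqrt{\log h})$. Their proof also uses geometric price levels, a spanner, and a potential that telescopes over length scales. Building one layer per price level goes back at least to Guha, Meyerson and Munagala [11].

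**Light Spanners.** Every $n$-point metric has a spanner of stretch $O(\log n)$ and weight $O(\mathrm{MST})$ [7]. Charging all scales to one decreasing potential is the method of Chechik and Wulff-Nilsen [7] and of Le and Solomon [20]. Our potential is the length of a tree that passes near all the points, in the spirit of Jones's traveling salesman theorem [17]. Within one scale we use Awerbuch's ball growing [3], and we treat dense balls separately, as do Elkin and Peleg [9].

**Prize-Collecting Clustering.** We use the following result of Bateni, Hajiaghayi and Marx to separate the components of a forest.

**Theorem 5 (Clustering Theorem [4]).** *Given a graph with edge lengths $\ell$ and node potentials $\phi\ge0$, one can find in polynomial time an edge set $Z$ with $\ell(Z)\le2\sum_v\phi_v$ and the following property. For every edge set $A$ there is a node set $Q$ with $\phi(Q)\le\ell(A)$, such that any two nodes outside $Q$ that are connected by $A$ are also connected by $Z$.*

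Here is how this form follows from Section 3 of the arXiv version of [4]. That algorithm produces values $y_{S,v}\ge0$ for $v\in S$. They satisfy $\sum_Sy_{S,v}=\phi_v$, and the total value of the sets crossed by an edge $e$ is at most $\ell(e)$. Lemma 7 there bounds $\ell(Z)$. Put $v$ in $Q$ if $A$ crosses every $S$ with $y_{S,v}>0$; then $\phi(Q)\le\ell(A)$. If $A$ connects $u,v\notin Q$, there are sets $S,S'$, each containing both nodes, with $y_{S,v}>0$ and $y_{S',u}>0$. Lemma 8 there says that $Z$ then connects $u$ and $v$.

## 2 Reduction to Uniform Inflation

Let $\mathsf{cost}(F)=c_M(F)+\mathcal R[\mathsf{aug}_{c_T}(F,\cdot)]$, and let $\mathsf{OPT}$ be its minimum. We may assume $c_M\le c_T$. Indeed, if $c_T(e)<c_M(e)$, lower $c_M(e)$ to $c_T(e)$, and postpone any Monday purchase of $e$ to Tuesday. This neither raises the optimum nor understates the cost of our solution. From now on, $c_T(e)=\sigma_ec_M(e)$.

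Fix an integer $\gamma\ge2$, and let $m$ be the least positive integer with $\gamma^m\ge\kappa$. For $j=0,\dots,m$ define

$$\tau_j=\max\{\lambda\gamma^{-j},\ \lambda/\kappa\},\qquad \ell_j(e)=\min\{c_T(e),\ \tau_jc_M(e)\}. \tag{2.2}$$

Let $\mathcal I_j$ be the instance with Monday costs $\ell_j/\tau_j$ and Tuesday costs $\ell_j$. It has uniform inflation $\tau_j\ge1$. Write $\mathsf{cost}_j$ for its objective.

**Lemma 1.** *The optimum of each $\mathcal I_j$ is at most $\mathsf{OPT}$. Moreover $\ell_0=c_T$ and $\ell_m/\tau_m=c_M$, and for $j\ge1$ we have $\ell_j\le\ell_{j-1}$ and $\ell_j/\tau_j\le\gamma\,\ell_{j-1}/\tau_{j-1}$.*

*Proof.* The first claim holds because $\ell_j\le c_T$ and $\ell_j/\tau_j\le c_M$. The others follow from $\tau_0=\max_e\sigma_e$, $\tau_m=\min_e\sigma_e$ and $\tau_j\le\tau_{j-1}\le\gamma\tau_j$. ∎

The next theorem combines arbitrary solutions of these instances. It never looks at the demands, and its guarantee holds for each scenario separately.

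**Theorem 6 (Gluing Theorem).** *Given any $U_0,\dots,U_m\subseteq E$, one can compute in deterministic polynomial time a set $F\subseteq E$ such that*

$$c_M(F)\le O(\gamma^2)\sum_{j=0}^m\frac{\ell_j(U_j)}{\tau_j},\qquad \mathsf{aug}_{c_T}(F,D)\le O(m)\sum_{j=0}^m\mathsf{aug}_{\ell_j}(U_j,D)\quad\text{for every }D.$$

*If $G$ is planar, the factor $O(m)$ can be replaced by $O(1)$.*

We prove this in Sections 3 and 4. First we derive the main results from it.

*Proof of Theorem 2.* Let $U_j$ be an $\alpha$-approximate solution of $\mathcal I_j$, and apply Theorem 6. By the properties of $\mathcal R$ and Lemma 1,

$$\mathsf{cost}(F)\le O(\gamma^2+m)\sum_{j=0}^m\mathsf{cost}_j(U_j)\le O\big((\gamma^2+m)\,m\big)\,\alpha\,\mathsf{OPT}. \tag{2.3}$$

For $\gamma=\lceil\log^{1/3}(\kappa+16)\rceil$, both $\gamma^2$ and $m$ are $O(L(\kappa))$. For planar graphs take $\gamma=2$, so that the first factor in (2.3) becomes $O(1)$. If the uniform guarantee holds in expectation, then so does ours. ∎

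*Proof of Theorem 1.* The first claim of (a) is Theorem 2 with the algorithm of [13].

With $N$ equally likely scenarios, first replace $c_T$ by $\min\{c_T,Nc_M\}$. The optimum does not increase, and the spread becomes at most $\min(\kappa,N)$. Suppose the resulting solution buys a repriced edge $e$ in some scenario. It then pays at least $c_M(e)$ for $e$ in expectation, so we can buy $e$ on Monday instead.

For (b), we have $\mathsf{aug}_{c_T}(\emptyset,D)-\mathsf{aug}_{c_T}(F,D)\le\lambda c_M(F)$ for all $F$ and $D$. Under this condition, [5] turns an $\alpha$-approximation for explicit scenarios into an $O(\alpha)$-approximation for a black box. It succeeds with constant probability and uses $\mathrm{poly}(|E|,\lambda)$ samples; compare [12, Lemma 1].

For (c), use the algorithm of [15] in Theorem 2. The number of samples is $O(\sum_j\tau_j)=O(\lambda)$. ∎

## 3 Observations and Reductions

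We regard subsets of $V$ as vectors over $\mathrm{GF}(2)$, so that $+$ denotes symmetric difference. For $A\subseteq E$, let $\langle A\rangle$ be the span of the sets $\{u,v\}$ with $uv\in A$. Equivalently, $\langle A\rangle$ consists of the sets that meet every component of $(V,A)$ in an even number of nodes.

Two consequences will be useful. First, $\langle A\cup A'\rangle=\langle A\rangle+\langle A'\rangle$. Second, $A$ connects distinct nodes $s$ and $t$ exactly when $\{s,t\}\in\langle A\rangle$.

### 3.1 The Transfer Lemma: Paying for One Level

Given a Monday network $U$, the next lemma prepares for every connection that both $U$ and some future Tuesday network $A$ could provide.

**Lemma 2 (Transfer Lemma).** *Let $\tau\in[\lambda/\kappa,\lambda]$ and $\ell=\min\{c_T,\tau c_M\}$. Given $U\subseteq E$, one can compute in deterministic polynomial time a set $F$ with $c_M(F)\le O(\gamma)\,\ell(U)/\tau$ and the following property. For every $A\subseteq E$ there is a set $A'$ with $c_T(A')\le O(m)\,\ell(A)$ and*

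$$\langle U\rangle\cap\langle A\rangle\subseteq\langle F\cup A'\rangle .$$

*If $G$ is planar, the factor $O(m)$ can be replaced by $O(1)$.*

*Proof of Theorem 6 from Lemma 2.* For $j=1,\dots,m$, apply the lemma with $\tau=\tau_j$ and $U=U_{j-1}\cup U_j$ to obtain $F_j$. Let $F=U_m\cup F_1\cup\dots\cup F_m$. The bound on $c_M(F)$ follows from Lemma 1.

Fix $D$, and let $A_j$ attain $\mathsf{aug}_{\ell_j}(U_j,D)$. For $j\ge1$, let $A'_j$ be the set that the lemma provides for $F_j$ and $A=A_{j-1}\cup A_j$. On Tuesday we buy $A_0\cup A_1'\cup\dots\cup A_m'$. Since $\ell_0=c_T$ and $\ell_j\le\ell_{j-1}$, this costs $O(m)\sum_j\ell_j(A_j)$, or $O(1)\sum_j\ell_j(A_j)$ in the planar case.

It remains to check feasibility. Let $\{s,t\}\in D$. For every $j$ we can write $\{s,t\}=u_j+a_j$ with $u_j\in\langle U_j\rangle$ and $a_j\in\langle A_j\rangle$. Then

$$u_{j-1}+u_j=a_{j-1}+a_j\in\langle U_{j-1}\cup U_j\rangle\cap\langle A_{j-1}\cup A_j\rangle\subseteq\langle F_j\cup A_j'\rangle .$$

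Hence every term on the right of

$$\{s,t\}=a_0+\sum_{j=1}^m(u_{j-1}+u_j)+u_m \tag{3.4}$$

lies in the span of the purchased edges. So these edges connect $s$ and $t$. ∎

### 3.2 Reducing the Transfer Lemma to Backbone Spanners

Theorem 7 below constructs an $(O(\gamma),O(k\gamma^{-k}),O(k))$-backbone spanner for any integer $k\ge1$. We use $k=2m$. Since $2m\le\gamma^m$ and $\gamma^m\ge\kappa$, this is an $(O(\gamma),O(1/\kappa),\beta)$-backbone spanner with $\beta=O(m)$.

*Proof of Lemma 2.* Let $d$ be the shortest-path metric of $G$ under $\ell$. Call an edge *urgent* if $\sigma_e\ge\tau$. An urgent edge has $c_M(e)=\ell(e)/\tau$. Any other edge has $c_T(e)=\ell(e)$ and $c_M(e)=\ell(e)/\sigma_e\le\kappa\,\ell(e)/\tau$.

*Monday.* Contract each component of $(V,U)$ to a node, and let its potential be the total length of its $U$-edges. Apply Theorem 5 to obtain $Z$. We call the node sets of the components of $(V,U\cup Z)$ *clusters*. Their minimum spanning trees under $d$ have total length at most $\ell(U\cup Z)\le3\ell(U)$.

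Build a backbone spanner $(H,B)$ on each cluster. For each pair in $B$, buy a whole shortest path between its ends. For each pair in $H$, buy the urgent edges of such a path. A cluster costs at most $(d(H)+\kappa\,d(B))/\tau$, so the resulting set $F$ has $c_M(F)\le O(\gamma)\,\ell(U)/\tau$. The unbought edges of these paths have $c_T=\ell$. Therefore:

> (∗) Any two nodes $u,v$ of one cluster can be connected by adding to $F$ edges of $c_T$-cost at most $\beta\,d(u,v)$.

If $G$ is planar, we use Klein's subset spanner [19] instead. For a node set $X$, this is a polynomial-time computable subgraph that preserves the distances within $X$ up to a factor 2. Its length is $O(1)$ times that of a minimum Steiner tree on $X$. Buying its urgent edges, for each cluster $X$, stays within the same budget and gives (∗) with $\beta=2$.

*Tuesday.* Given $A$, let $Q$ be the set of components provided by Theorem 5. Let $U_Q$ consist of the $U$-edges in these components, and let $W$ be the set of nodes in all the other components. Put $A^+=A\cup U_Q$. Then $\ell(U_Q)\le\ell(A)$ and $\ell(A^+)\le2\ell(A)$.

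Consider a component $K$ of $(V,A^+)$. Any two nodes of $K\cap W$ are equal or connected by $A$ in the contracted graph, and they lie outside $Q$. So $K\cap W$ lies in one cluster. By walking around a spanning tree of $K$, order $K\cap W$ so that consecutive distances sum to at most twice the length of that tree.

Use (∗) to connect consecutive nodes in each of these orders, and also the two ends of each edge of $U_Q$. The set $A'$ of added edges satisfies

$$c_T(A')\le\beta\,\big(2\ell(A^+)+\ell(U_Q)\big)\le5\beta\,\ell(A).$$

Finally, let $T\in\langle U\rangle\cap\langle A\rangle$. Since $T$ meets each component of $(V,U)$ evenly, we have $T\setminus W\in\langle U_Q\rangle\subseteq\langle F\cup A'\rangle$. Also $T\cap W=T+(T\setminus W)\in\langle A^+\rangle$, so $T\cap W$ meets each set $K\cap W$ evenly. Each such set is connected by $F\cup A'$, which gives $T\cap W\in\langle F\cup A'\rangle$. Adding the two parts shows that $T\in\langle F\cup A'\rangle$. ∎

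## 4 An Algorithm for Backbone Spanners

This section concerns an arbitrary finite metric $(X,d)$. We may assume $|X|\ge2$.

**Theorem 7 (Main Result for Backbone Spanners).** *For all integers $\gamma\ge2$ and $k\ge1$, an $(O(\gamma),\,O(k\gamma^{-k}),\,O(k))$-backbone spanner of $(X,d)$ can be computed in deterministic polynomial time. The implied constants are absolute.*

Taking $\gamma=2$ and $k=\Theta(\log(2/\varepsilon))$ gives the statement in the abstract, for any $\varepsilon\in(0,1]$.

Here is an outline of the proof. At each distance scale $r$ we choose a set $M_r$ of *centers* near the pairs that are still badly connected. We then grow balls among the centers for at most $k$ steps. A ball that keeps growing contains more than $\gamma^k$ centers. There are few such balls, so the backbone can link them. The main work is to show that $\sum_r r|M_r|=O(\mathrm{MST})$, with no loss for the number of scales.

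### 4.1 A Single Scale

**Lemma 3.** *Let $\Gamma$ be an unweighted graph on a node set $M$. One can find in polynomial time a set $H_\Gamma$ of at most $(\gamma+1)|M|$ edges of $\Gamma$, and a set $B_\Gamma$ of at most $\gamma^{-k}|M|$ pairs, each at $\Gamma$-distance at most $2k+2$, with the following property. The ends of every edge of $\Gamma$ are joined by a walk in $H_\Gamma\cup B_\Gamma$ with at most $2k+1$ edges outside $B_\Gamma$.*

*Proof.* While nodes remain, pick a remaining node $c$. Let $N_i$ be the ball of radius $i$ around $c$ in the graph induced by the remaining nodes.

- If $|N_{i+1}|\le\gamma|N_i|$ for some $0\le i<k$, add a breadth-first tree of $N_{i+1}$ to $H_\Gamma$ and remove $N_i$.
- Otherwise $|N_k|>\gamma^k$. Call $c$ a *hub* and $N_k$ a *hub ball*. Add a breadth-first tree of $N_k$ to $H_\Gamma$ and remove $N_k$.

These steps add at most $\gamma|M|$ edges and create at most $\gamma^{-k}|M|$ hubs. Next, for every node that has a neighbor in some hub ball, add to $H_\Gamma$ one edge to such a neighbor. Let $B_\Gamma$ be a spanning forest of the graph that joins two hubs when their $\Gamma$-distance is at most $2k+2$.

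Take an edge $uv$ of $\Gamma$, where $u$ is removed no later than $v$. If $u$ is removed in a step of the first kind, both nodes belong to the tree of that step, which has depth at most $k$. Otherwise, in $H_\Gamma$, the node $u$ is within $k$ edges of a hub and $v$ is within $k+1$ edges of a hub. These hubs are at $\Gamma$-distance at most $2k+2$, so they coincide or are connected by $B_\Gamma$. ∎

### 4.2 Combining the Scales

We maintain a graph $J$ on $X$, initially a minimum spanning tree. Its edges have their $d$-lengths, and $d_J\ge d$ denotes its path metric. Let $r_0$ be the smallest positive distance in $X$. There is one round for each $r=r_0,8r_0,8^2r_0,\dots$, up to the first value that is at least the diameter. In round $r$ we do the following, with $d_J$ measured at the start of the round.

1. Call a pair $u,v$ *stretched* if $d(u,v)\le r$ and $d_J(u,v)>30r$.
2. Among the endpoints of stretched pairs, choose a maximal set $M_r$ whose pairwise $d_J$-distances exceed $30r$.
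3. For each $z\in M_r$, choose a *partner* $z'$ such that $z,z'$ is stretched, and add the edge $zz'$ to $J$.
4. Let $\Gamma_r$ be the graph on $M_r$ that joins points at $d$-distance at most $61r$. Apply Lemma 3 to it.

The output $H$ is the union of the final $J$ and all the sets $H_{\Gamma_r}$. The backbone $B$ is the union of the sets $B_{\Gamma_r}$. The number of rounds is polynomial in the input size.

**Lemma 4 (Few Centers Lemma).** $\sum_r r\,|M_r|\le4\,\mathrm{MST}$.

*Proof of Theorem 7 from Lemma 4.* The weights satisfy

$$d(H)\le\mathrm{MST}+\big(1+61(\gamma+1)\big)\sum_r r|M_r|,\qquad d(B)\le61(2k+2)\gamma^{-k}\sum_r r|M_r|,$$

which gives the first two parameters.

Given $u\ne v$, consider the first round with $r\ge d(u,v)$, so that $r<8d(u,v)$. If the pair is not stretched, $J$ has a path of length at most $30r$ between $u$ and $v$. If it is stretched, then by maximality each of $u$ and $v$ is within $d_J$-distance $30r$ of a center. These two centers are equal or adjacent in $\Gamma_r$. Lemma 3 then gives a walk from $u$ to $v$ whose length outside $B$ is at most $60r+61(2k+1)r=O(k)\,d(u,v)$. ∎

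### 4.3 Bounding the Number of Centers

From here on we view a weighted graph as a union of segments, one for each edge. Distances are thus also defined between interior points of edges. For a finite tree $Y$ of this kind, possibly a single point, $|Y|$ denotes its total length.

**Definition 8 (Skeleton).** *An $r$-skeleton of $J$ is a tree $Y$ with a 1-Lipschitz map $f:Y\to J$ such that every point of $X$ is within $d_J$-distance $r$ of $f(Y)$.*

Skeletons occur only in the analysis. Adding edges to $J$ preserves them. The minimum spanning tree is an $r_0$-skeleton of the initial $J$, and lengths are non-negative. Lemma 4 therefore follows by summing the next lemma over the rounds.

**Lemma 5.** *If $J$ has an $r$-skeleton $Y$ at the start of round $r$, then at the end of the round it has an $8r$-skeleton of length at most $|Y|-r|M_r|/4$.*

*Proof.* If $M_r$ is empty, keep $Y$. Otherwise $|M_r|\ge2$, because the partner of a lone center could be added to $M_r$. We shorten $Y$ in two steps.

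*Trimming.* Root $Y$ at any point. Let $Y'$ be the subtree formed by the root and all points that have a descendant at distance at least $r$. Every point of $Y$ is within distance $r$ of $Y'$.

Let $p$ be the number of leaves of $Y'$ other than the root. Below each of them a path of length $r$ has been removed, and these paths are disjoint. Hence

$$|Y'|\le|Y|-pr. \tag{4.5}$$

Call the root, the leaves and the branch points of $Y'$ *special*. There are at most $2p+1$ special points.

For each $x\in X$, fix $\bar x\in Y'$ with $d_J(x,f(\bar x))\le2r$, where $d_J$ is measured at the start of the round. Since $f$ is 1-Lipschitz,

$$d_J(x,y)>30r\quad\Longrightarrow\quad d_{Y'}(\bar x,\bar y)>26r. \tag{4.6}$$

For $z\in M_r$, let $I_z$ be the closed ball of radius $12r$ around $\bar z$ in $Y'$. By (4.6) these balls are disjoint. If $I_z$ contains no special point, it is a segment of length $24r$ with midpoint $\bar z$.

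*Rewiring.* Start from $Y'$ and consider the centers one at a time. Each center $z$ is either skipped or processed. Processing $z$ will attach a new segment between $\bar z$ and a point of $Y'$, called its *anchor*, and will delete the interior of one half of $I_z$. We skip $z$ if $I_z$ contains a special point or an earlier anchor. Thus no anchor is ever deleted. The endpoints of a deleted segment also survive, since the balls are disjoint.

Suppose $z$ is not skipped. Then $I_z$ is intact in the current tree, and no new segment is attached to it. Let $z'$ be the partner of $z$. If $\bar z'$ is still present, let the anchor be $w=\bar z'$. Otherwise let $w$ be the nearer endpoint of the deleted segment containing $\bar z'$. In both cases $d_{Y'}(w,\bar z')\le6r$, so $w\notin I_z$ by (4.6).

At the end of the round, $J$ contains the edge $zz'$. It therefore contains a walk from $f(\bar z)$ through $z$, $z'$ and $f(\bar z')$ to $f(w)$, of length at most

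$$2r+r+2r+6r=11r.$$

Attach a new segment of length $11r$ from $\bar z$ to $w$, and extend $f$ to it by following this walk at speed at most one. This creates exactly one cycle. As $w\notin I_z$, the cycle contains one of the two halves of $I_z$. Delete the interior of that half, which has length $12r$ and contains no branch point. The result is again a tree, and it is shorter by $r$. The map $f$ remains 1-Lipschitz, since it is 1-Lipschitz on each segment.

*Counting.* Suppose $q$ centers are processed, and let $Y''$ be the final tree. Each special point and each anchor lies in at most one ball. So at most $2p+1+q$ centers are skipped, and

$$p+q\ge(|M_r|-1)/2\ge|M_r|/4.$$

Together with (4.5), this gives $|Y''|\le|Y|-(p+q)r\le|Y|-r|M_r|/4$.

Every point of $Y'$ is within $Y'$-distance $6r$ of a surviving point. Hence every $x\in X$ is within distance $2r+6r$ of $f(Y'')$, and $Y''$ is an $8r$-skeleton. ∎

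This completes the proof of Theorem 7, and with it the proofs of Theorems 6, 2 and 1.

## 5 Reduction from Group-Cost-Distance

In Group-Cost-Distance [12], each edge has a buying cost $b_e$ and a renting cost $c_e$, and we are given groups $S_1,\dots,S_N\subseteq V$. We must choose a tree $T_i$ spanning each $S_i$. An edge that lies in $x\ge1$ of the trees costs $b_e+xc_e$. The next lemma adapts the edge subdivision of [12, Section 5]. Combined with Theorem 1(a), it proves Theorem 3.

**Lemma 6.** *Group-Cost-Distance with $N$ groups reduces, with no loss in the approximation ratio, to stochastic Steiner tree with $N$ equally likely scenarios and $\lambda\le N$.*

*Proof.* The scenarios are the groups. Replace each edge $e$ by a path of two edges $e',e''$ with

$$c_M(e')=b_e,\qquad c_T(e')=Nb_e,\qquad c_M(e'')=c_T(e'')=Nc_e .$$

Edges of cost zero are bought and contracted before the algorithm is run.

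Given trees $T_i$, buy $e'$ on Monday for every used edge $e$. In scenario $i$, buy $e''$ for every $e\in T_i$. The expected cost equals the cost of the trees.

Conversely, given a two-stage solution, choose a minimal tree spanning $S_i$ among the edges available in scenario $i$. It contains both halves of an edge or neither. If $x\ge1$ of these trees use $e$, the solution pays in expectation at least $\min\{b_e,xb_e\}=b_e$ for $e'$, and at least $\min\{Nc_e,xc_e\}=xc_e$ for $e''$. ∎

The lemma also limits how far Theorem 1 can be improved. Groups of size two give multicommodity Cost-Distance with unit demands. Andrews [2] showed that this problem, with polynomially many demands, has no $O(\log^{1/2-\varepsilon}n)$-approximation for any fixed $\varepsilon>0$ unless $NP\subseteq ZPTIME(n^{\mathrm{polylog}\,n})$. On these instances the lemma gives $\kappa\le\lambda\le\mathrm{poly}(n)$. Under the same assumption, stochastic Steiner tree therefore has no $O(\log^{1/2-\varepsilon}(2\kappa))$-approximation.

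## 6 Summary and Open Problems

When Tuesday's prices are known in advance, non-uniform inflation costs only a factor $O((\log\kappa/\log\log\kappa)^2)$ more than uniform inflation, regardless of the size of the network. Under the complexity assumption above, the best exponent of $\log\kappa$ lies between $1/2$ and $2$. Our ratio is the product of the number of levels and the stretch at each level. For single pairs, Gholami and Hajiaghayi [10] make two similar losses add. Can this be done here, to give $O(\log\kappa)$ in all graphs?

Two other questions remain. Our bound in terms of $N$ requires equally likely scenarios; what is the best ratio as a function of $N$ alone for arbitrary probabilities? And does a gluing theorem hold for higher connectivity requirements, where the parity argument of Section 3 is no longer available?
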